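\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\m}{\mathrm{M}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Infinite Sequences That Deceive MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milovanov's predictor explains a string $x$ by the computable measure $Q$ that minimizes $3\KK(Q)-\log Q(x)$. Along a Martin-L\"of random sequence it uses finitely many explanations and its errors are square-summable. We ask the converse question: if the predictor settles on a hypothesis, is the hypothesis right? We prove that it is, unless the sequence computes the halting problem. In contrast, every Turing degree above the halting problem contains a non-random sequence that the predictor takes for fair coin tosses, whichever optimal machine is used. This happens for every computable monotone penalty whose excess over $\KK(Q)$ grows to infinity. We also find how compressible such a sequence can be: for computable $g$, the bound $\KK(\omega_1\ldots\omega_n)\le (n+g(n))/3+O(1)$ is attainable if and only if $\sum_n2^{-g(n)}<\infty$.
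\end{abstract}

\section{Introduction}

A \emph{computable measure} in this paper is a probability distribution $P$ on infinite binary sequences for which the probability $P(x)$ of starting with a string $x$ is a rational number computable from $x$. Its complexity $\KK(P)$ is the least prefix complexity of a program that computes it. We write $P(b\cnd x)=P(xb)/P(x)$, with the value $1/2$ when $P(x)=0$. The uniform measure is $B(x)=2^{-|x|}$. ``Random'' means Martin-L\"of random, and $\mathbf 0'$ is the halting problem.

A \emph{penalty} is a function $f(k)=k+h(k)$, where $h\colon\mathbb N\to\mathbb Q_{\ge0}$ is computable and non-decreasing. The main example is $f(k)=\lambda k$; throughout, $\lambda>1$ is rational. A \emph{best explanation} of a string $x$ is a computable measure $Q$ with the least cost
\[
f(\KK(Q))-\log Q(x).
\]
The MDL predictor picks a best explanation $Q$, resolving ties arbitrarily, and outputs $H(b\cnd x)=Q(b\cnd x)$. To compare two predictors or measures along a finite or infinite sequence $z$, put
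\[
\Delta_z(H,P)=\sum_{x\text{ is a proper prefix of }z}\bigl(H(0\cnd x)-P(0\cnd x)\bigr)^2 .
\]
Milovanov proved the following for $\lambda=3$ and noted that every $\lambda>1$ works.

\begin{theorem}[\cite{mil}]\label{th:mil}
Let $f(k)=\lambda k$, and let $\omega$ be random with respect to a computable measure $P$. Then the prefixes of $\omega$ have finitely many best explanations in total, and $\Delta_\omega(H,P)<\infty$.
\end{theorem}

The factor $\lambda$ enters the proof because it keeps complicated hypotheses out of the competition. But a complicated hypothesis may be the only evidence against a simple and false one. So we ask whether Theorem~\ref{th:mil} can be reversed. If the predictor behaves along $\omega$ as it does along a random sequence, must $\omega$ be random? If not, how far from random can it be?

We need two definitions. A computable measure $P$ is \emph{accepted} on $\omega$ if its cost is within a constant of the minimum for infinitely many prefixes of $\omega$. Equivalently, there is a constant $C$ such that infinitely many prefixes $x$ satisfy
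\begin{equation}\label{eq:acc}
Q(x)\le C\,2^{f(\KK(Q))}P(x)\quad\text{for all computable measures }Q.
\end{equation}
This is a weak requirement. It holds whenever $P$ is a best explanation infinitely often, and it holds whenever $\omega$ is $P$-random. For $f(k)=\lambda k$ it is independent of the optimal machine that defines $\KK$.

The second requirement is strong. We say that $\omega$ \emph{imitates a fair coin} if, for every optimal machine and every way of resolving ties, $B$ is accepted on $\omega$, the prefixes of $\omega$ have finitely many best explanations in total, and $\Delta_\omega(H,B)<\infty$.

Our first two results determine which penalties can be deceived and how much computational power this takes.

\begin{theorem}\label{th:halt}
Let $f(k)=k+h(k)$ be a penalty, and let $P$ be accepted on $\omega$. Then $\omega$ is $P$-random or $\omega$ computes $\mathbf 0'$. If $h$ is bounded, then $\omega$ is $P$-random.
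\end{theorem}

\begin{theorem}\label{th:deg}
Let $f(k)=k+h(k)$ be a penalty with unbounded $h$. Then every Turing degree $\mathbf a\ge\mathbf 0'$ contains a sequence that imitates a fair coin and is not random with respect to any computable measure.
\end{theorem}

In particular, for $f(k)=\lambda k$ there is a dichotomy among the sequences that do not compute $\mathbf 0'$. Those that are random for some computable measure have finitely many best explanations. On all the others, the complexity of the best explanation tends to infinity.

The next result gives the exact amount of compressibility that the predictor can overlook.

\begin{theorem}\label{th:exact}
Let $f(k)=\lambda k$, and let $g\colon\mathbb N\to\mathbb N$ be computable. Consider the condition
\begin{equation}\label{eq:compr}
\KK(\omega_1\ldots\omega_n)\le\frac{n+g(n)}{\lambda}+O(1)\quad\text{for all }n.
\end{equation}

\textup{(a)} If $\sum_n2^{-g(n)}<\infty$, then some sequence satisfying \eqref{eq:compr} imitates a fair coin.

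\textup{(b)} If $\sum_n2^{-g(n)}=\infty$, then $B$ is not accepted on any sequence satisfying \eqref{eq:compr}.
\end{theorem}

Thus the class of sequences on which $B$ is accepted grows strictly with $\lambda$.

\begin{remark}
Let $\lambda=3$. Part (a) gives a sequence with $\KK(\omega_1\ldots\omega_n)\le n/3+O(\log n)$ along which $H(0\cnd x)\to1/2$. Solomonoff's predictor does much better there. The probabilities it gives to the first $n$ actual bits have product at least $2^{-n/3-O(\log n)}$. Their average is therefore at least $2^{-1/3}-o(1)$, which eventually exceeds $0.79$.
\end{remark}

Finally, we reverse the statement about prediction errors. Here nothing is assumed about the best explanations, which might keep changing forever.

\begin{theorem}\label{th:pred}
Let $f(k)=\lambda k$, and let $P$ be a computable measure whose conditional probabilities are bounded away from $0$. Assume that $\omega$ is computable from a $B$-random sequence that does not compute $\mathbf 0'$. Then $\Delta_\omega(H,P)<\infty$ if and only if $\omega$ is $P$-random.
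\end{theorem}

Almost every sequence is $B$-random and does not compute $\mathbf 0'$ (see \cite{dh}). Hence a probabilistic algorithm has probability zero of printing an infinite sequence for which this equivalence fails.

The convergence theorems for MDL in \cite{ph,h,mil}, and the recent ones for approximate minimization in \cite{lmty}, assume that the data come from a measure in the model class. We know of no earlier treatment of the converse. For bounded $h$ it is just the Schnorr--Levin theorem in another form.

The closest results come from two other areas. In algorithmic statistics, a finite string that has no simple good model is known to carry information about $\mathbf 0'$, and such strings have small a priori probability; see \cite{vs,v26}. Theorem~\ref{th:rate} below is a relative of these facts for infinite sequences. From this area we take the device of cutting an enumeration into portions, which is also used in \cite{mil}.

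In algorithmic randomness, acceptance of $B$ can be seen as a quantitative form of computable randomness. Computably random sequences that are not random occur in exactly the high degrees \cite{nst}, and their prefixes can have complexity $o(n)$ \cite{merkle}. Theorems~\ref{th:halt}--\ref{th:exact} show that both facts change under \eqref{eq:acc}. We use three methods from this area: following a branch on which a supermartingale stays bounded \cite{merkle}, coding by a choice between two such branches \cite{mm}, and comparing running times with an enumeration of $\mathbf 0'$ \cite{st,fn}. Lemma~\ref{lem:ample} is an analogue of the ample excess lemma of Miller and Yu \cite{my}.

Section~\ref{sec:halt} contains the proof of Theorem~\ref{th:halt} and a quantitative version of it. Theorems~\ref{th:deg}, \ref{th:exact} and~\ref{th:pred} are proved in Sections~\ref{sec:imit}, \ref{sec:exact} and~\ref{sec:pred}.

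\section{Accepted hypotheses and the halting problem}\label{sec:halt}

We first recall some standard facts \cite{suv,dh}. Let $\m$ be a universal lower semi-computable semi-measure on the binary tree. For all strings $x$ and computable measures $Q$,
\begin{equation}\label{eq:dom}
Q(x)\le2^{\KK(Q)+O(1)}\m(x)\qquad\text{and}\qquad \m(x)\ge2^{-\KK(x)-O(1)}.
\end{equation}
By the Schnorr--Levin theorem, each of the following conditions on the prefixes $x$ of $\omega$ is equivalent to $P$-randomness of $\omega$:
\[
\m(x)=O(P(x)),\qquad\qquad \KK(x)\ge-\log P(x)-O(1).
\]
The coding theorem says that if $\nu$ is a non-negative lower semi-computable function on finite objects with a finite sum, then $\KK(z)\le-\log\nu(z)+O(1)$.

Let $U$ be the optimal prefix-free machine that defines $\KK$. Let $\Omega$ be its halting probability, and $\Omega_t$ the part of it found in $t$ steps, with $\Omega_0=0$. The number $\Omega$ is random and computes $\mathbf 0'$.

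Fix a computable measure $P$. The sets
\[
W_d=\{y:\m(y)>2^dP(y)\}
\]
are enumerable uniformly in $d$. Let $W_{d,t}$ be the finite part listed in $t$ steps, with $W_{d,0}$ empty, and let $V_{d,t}$ be the set of infinite sequences with a prefix in $W_{d,t}$. Summing over the minimal strings of $W_{d,t}$ gives $P(V_{d,t})\le2^{-d}$. If $\omega$ is not $P$-random, then
\[
t_d(\omega)=\min\{t:\omega\in V_{d,t}\}
\]
is defined for all $d$ and is computable from $\omega$. The following lemma says that $P$ has a strong competitor unless this time is very large.

\begin{lemma}\label{lem:portion}
Assume that $\omega$ is not $P$-random and that $P$ is positive on its prefixes. Let $d,r$ be positive integers with $\Omega-\Omega_{t_d(\omega)}>2^{-r}$. Then there are an integer $u\in[0,r]$ and a computable measure $Q$ such that
\[
\KK(Q)\le u+\KK(d,r)+O(1)\qquad\text{and}\qquad Q(x)\ge2^{d+u-1}P(x)
\]
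for all sufficiently long prefixes $x$ of $\omega$. The constant depends only on $P$.
\end{lemma}

\begin{proof}
The rationals $\beta_s=\Omega_s+2^dP(V_{d,s})$ are non-decreasing and lie in $[0,2)$. Put $s_0=0$, and let $s_j$ be the first $s$, if there is one, with $\beta_s\ge\beta_{s_{j-1}}+2^{-r}$. This defines a finite sequence $s_0,\ldots,s_J$, which can be enumerated given $d$ and $r$. Put
\[
u_j=\lceil-\log(\beta_{s_j}-\beta_{s_{j-1}})\rceil .
\]
Then $0\le u_j\le r$ and $\sum_j2^{-u_j}\le2$. The coding theorem, applied to $\nu(d,r,j)=2^{-\KK(d,r)-u_j}$, gives $\KK(d,r,j)\le u_j+\KK(d,r)+O(1)$.

After step $s_J$ the value $\beta_s$ grows by at most $2^{-r}$, so $\Omega-\Omega_{s_J}\le2^{-r}$. Hence $t_d(\omega)<s_J$, and $\omega$ belongs to one of the sets $A=V_{d,s_j}\setminus V_{d,s_{j-1}}$. This set is a finite union of cylinders and can be found from $(d,r,j)$. Also $0<P(A)\le2^{-d-u_j+1}$. Let $Q$ be $P$ conditioned on $A$, and let $u=u_j$. For all long prefixes $x$ of $\omega$ we have $Q(x)=P(x)/P(A)$, as required.
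\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:halt}]
Inequality \eqref{eq:acc} with $Q=B$ shows that $P$ is positive on the prefixes of $\omega$. Assume that $\omega$ is not $P$-random. Given $r$, put $d=\lceil f(2r)\rceil+r$.

Suppose that $r$ is large and $\Omega-\Omega_{t_d(\omega)}>2^{-r}$. Since $d$ is computable from $r$, Lemma~\ref{lem:portion} gives a measure $Q$ with $\KK(Q)\le r+O(\log r)\le2r$. Substituting it into \eqref{eq:acc}, we get $2^{d-1}\le C2^{f(2r)}$, so $2^{r-1}\le C$. This is false for large $r$. Therefore $\Omega_{t_d(\omega)}$ is within $2^{-r}$ of $\Omega$ for all large $r$. So $\omega$ computes $\Omega$, and hence $\mathbf 0'$.

Now let $h$ be bounded. For a prefix $y$ of $\omega$, let $Q$ be $P$ conditioned on starting with $y$. Then $\KK(Q)\le\KK(y)+O(1)$, and $Q(x)=P(x)/P(y)$ for all extensions $x$ of $y$. So \eqref{eq:acc} gives $-\log P(y)\le\KK(y)+O(1)$, and $\omega$ is $P$-random.
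\end{proof}

For linear penalties the lemma also tells how fast $\omega$ reveals $\Omega$. When $\lambda=3$, every two bits of overlooked randomness deficiency give one bit of $\Omega$.

\begin{theorem}\label{th:rate}
Let $f(k)=\lambda k$. If $P$ is accepted on $\omega$ and $\omega$ is not $P$-random, then
\[
\Omega-\Omega_{t_d(\omega)}\le2^{-d/(\lambda-1)+O(\log d)}.
\]
\end{theorem}

\begin{proof}
Fix $a>4\lambda/(\lambda-1)$, and for large $d$ put $r=\lfloor d/(\lambda-1)-a\log d\rfloor$. Then $\KK(d,r)\le4\log d+O(1)$. If $\Omega-\Omega_{t_d(\omega)}>2^{-r}$, then Lemma~\ref{lem:portion} and \eqref{eq:acc} give
\[
d+u\le\lambda(u+4\log d)+O(1)
\]
for some $u\le r$. Hence $d\le(\lambda-1)r+4\lambda\log d+O(1)$. By the choice of $a$, this fails for all large $d$.
\end{proof}

The coefficient $1/(\lambda-1)$ is optimal; see Remark~\ref{rem:sharp}.

\section{Sequences that imitate a fair coin}\label{sec:imit}

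We use an inequality that goes back to Vovk \cite{vovk}, in the form it takes in \cite{mil}. Let $P*Q$ be the measure whose conditional probabilities are the averages of those of $P$ and $Q$. If $P(x),Q(x)>0$, then
\begin{equation}\label{eq:vovk}
\Delta_x(P,Q)\le4\ln\frac{(P*Q)(x)^2}{P(x)Q(x)}.
\end{equation}
To see this, add up over the bits of $x$ the inequalities
\[
\ln\frac{(p+q)^2}{4pq}=-\ln\Bigl(1-\frac{(p-q)^2}{(p+q)^2}\Bigr)\ge\frac{(p-q)^2}{4}\qquad(0<p,q\le1).
\]

To treat all optimal machines together, we choose an auxiliary penalty $F$ such that
\begin{equation}\label{eq:F}
F(k)=O(k+1)\qquad\text{and}\qquad \sup_k\,\bigl(F(k+c)-f(k)\bigr)<\infty\ \text{ for every }c.
\end{equation}
The choice $F(k)=k+\min\{k,h(\lfloor k/2\rfloor)\}$ always works. For $f(k)=\lambda k$ we may also take $F=f$.

Below, $p$ ranges over the domain of $U$. Regard $U(p)$ as a program for a partial function $Q_p$ from strings to rationals. Call $p$ \emph{valid at level $n$} if $Q_p$ is defined on all strings of length at most $n$ and agrees there with some probability measure. This property is enumerable. Put $q_p(x)=2^{|x|}Q_p(x)$ if $p$ is valid at level $|x|$, and $q_p(x)=0$ otherwise. Define
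\[
w_p=2^{-\lfloor F(|p|)\rfloor},\qquad S(x)=\sum_pw_pq_p(x).
\]
We have $\sum_pw_p\le1$ and $S(x0)+S(x1)\le2S(x)$.

\begin{lemma}\label{lem:imit}
Assume that $S(x)\le C$ for infinitely many prefixes $x$ of $\omega$. Then $\omega$ imitates a fair coin. Moreover, for every computable measure $Q$ the ratio $Q(x)/B(x)$ is bounded on the prefixes of $\omega$.
\end{lemma}

\begin{proof}
Keep in $S$ one shortest description of each computable measure. We see that infinitely many prefixes $x$ satisfy
\begin{equation}\label{eq:sum}
\sum_Q2^{-F(\KK(Q))}\,\frac{Q(x)}{B(x)}\le C.
\end{equation}
For an integer $j$, let $Q^{(j)}$ be the measure that generates bits as $Q$ does until the ratio $Q/B$ is at least $2^j$ for the first time, and uses a fair coin after that. If $Q/B\ge2^j$ on some prefix of $\omega$, then $Q^{(j)}/B\ge2^j$ on all longer prefixes. For fixed $Q$ and $j\ge2$ we have $F(\KK(Q^{(j)}))=O(\log j)$, so \eqref{eq:sum} rules this out for large $j$. This proves the second claim.

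Now let $\KK'$ be the complexity given by any optimal machine, and let best explanations refer to $\KK'$. By \eqref{eq:F} and \eqref{eq:sum}, the measure $B$ is accepted.

Suppose that $Q$ is a best explanation of a prefix $y$. Comparing it with $B$, we get
\begin{equation}\label{eq:best}
\frac{Q(y)}{B(y)}\ge2^{j(Q)},\qquad\text{where }j(Q)=\lfloor f(\KK'(Q))-f(\KK'(B))\rfloor .
\end{equation}
Put $Q^*=Q^{(j(Q))}$. A shortest $\KK'$-description of $Q$ gives a program for $Q$, and its length gives $j(Q)$. So $\KK(Q^*)\le\KK'(Q)+O(1)$. By \eqref{eq:F}, the term of $Q^*$ in \eqref{eq:sum} is then at least $\epsilon$ on all long prefixes, where $\epsilon>0$ does not depend on $Q$. Hence there are at most $C/\epsilon$ different measures $Q^*$. Each of them has a bounded ratio to $B$ along $\omega$, so the numbers $j(Q)$ are bounded above. Thus $\KK'(Q)$ is bounded, and there are finitely many best explanations.

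It remains to bound the errors of a measure $Q$ that is used infinitely often. By \eqref{eq:best}, the ratio $Q/B$ is at least a positive constant on infinitely many prefixes. The ratio $(Q*B)/B$ is bounded on all prefixes. So \eqref{eq:vovk} gives $\Delta_\omega(Q,B)<\infty$. Adding over the finitely many explanations, we get $\Delta_\omega(H,B)<\infty$.
\end{proof}

To keep $S$ bounded, it suffices to know its values approximately. The next lemma bounds the information needed for this.

\begin{lemma}\label{lem:tables}
Let natural numbers $n_i,k_i$ and rationals $\epsilon_i>0$ be computable from $i\ge1$. Put
\[
N_i=1+\sum_p\min\{1,\;w_p2^{n_i}/\epsilon_i\},
\]
and assume that $\sum_i2^{-k_i}(N_1+\dots+N_i)<\infty$. Then there is a $\mathbf 0'$-computable sequence of tables $T_i\colon\{0,1\}^{n_i}\to\mathbb Q_{\ge0}$ such that
\[
T_i(x)\le S(x)\le T_i(x)+\epsilon_i\quad(|x|=n_i),\qquad \KK(T_1,\ldots,T_i)\le k_i+O(1).
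\]
\end{lemma}

\begin{proof}
We produce successive versions of $T_i$, starting with the zero table. Enumerate the descriptions $p$ that are valid at level $n_i$ and collect them into a portion. As soon as the sum of $w_p$ over the portion is at least $\epsilon_i2^{-n_i}$, add the corresponding functions $w_pq_p$ to the table, output the new version, and begin a new portion.

Each completed portion contributes at least $1$ to the sum in the definition of $N_i$. So there are at most $N_i$ versions. Let $T_i$ be the last one; it can be found with the oracle $\mathbf 0'$. The valid descriptions left out of it have total weight at most $\epsilon_i2^{-n_i}$, and $q_p(x)\le2^{n_i}$. This gives the bounds on $S$.

Let $v_i\le N_1+\dots+N_i$ be the total number of versions of $T_1,\ldots,T_i$. Given $(i,v_i)$, we find all these tables by running the first $i$ processes in parallel until $v_i$ versions have appeared. The set of pairs $(i,v)$ with $1\le v\le v_i$ is enumerable, and the sum of $2^{-k_i}$ over it is finite. By the coding theorem, $\KK(i,v_i)\le k_i+O(1)$.
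\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deg}]
Take $F(k)=k+\min\{k,h(\lfloor k/2\rfloor)\}$. Since $h$ is unbounded, we can compute $m_i\ge1$ such that $F(k)\ge k+5i$ for all $k\ge m_i$. Put
\[
n_0=0,\qquad n_i=n_{i-1}+m_i+4i,\qquad\epsilon_i=2^{-i},\qquad k_i=n_i-3i.
\]
There are fewer than $2^{m_i}$ descriptions shorter than $m_i$, and all the others satisfy $w_p\le2^{-|p|-5i}$. Hence
\[
N_i\le1+2^{m_i}+2^{n_i-4i}\le3\cdot2^{n_i-4i}.
\]
The integers $n_i-4i$ are strictly increasing, so $N_1+\dots+N_i=O(2^{n_i-4i})$ and Lemma~\ref{lem:tables} applies.

Let $\alpha=\alpha_1\alpha_2\ldots$ be a sequence of degree $\mathbf a$. We define prefixes $x_i$ of $\omega$ of length $n_i$, starting with the empty string $x_0$. Sort the extensions of $x_{i-1}$ of length $n_i$ by increasing value of $T_i$, resolving ties lexicographically. Let $x_i$ be the first of them if $\alpha_i=0$, and the second if $\alpha_i=1$.

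There are $2^\ell$ extensions, where $\ell=n_i-n_{i-1}>i$, and their values add up to at most $2^\ell S(x_{i-1})$. At least $2^\ell-1$ of these values are at least $T_i(x_i)$. Therefore
\[
S(x_i)\le\frac{2^\ell}{2^\ell-1}S(x_{i-1})+2^{-i}\le(1+2^{-i})S(x_{i-1})+2^{-i}.
\]
So the values $S(x_i)$ are bounded, and $\omega$ imitates a fair coin by Lemma~\ref{lem:imit}.

The string $x_i$ is determined by $T_1,\ldots,T_i$ and $i$ further bits, so $\KK(x_i)\le n_i-2i+O(1)$. By \eqref{eq:dom}, $\m(x_i)/B(x_i)\to\infty$. For every computable $Q$ the ratio $Q(x_i)/B(x_i)$ is bounded, so $\omega$ is not $Q$-random.

Since $\alpha$ computes $\mathbf 0'$, it computes the tables and $\omega$. Conversely, $\omega$ computes $\mathbf 0'$ by Theorem~\ref{th:halt}. Hence it computes the tables, and with them it recovers $\alpha$.
\end{proof}

\section{On the complexity of deceiving sequences}\label{sec:exact}

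In this section $f(k)=F(k)=\lambda k$.

\begin{proof}[Proof of Theorem~\ref{th:exact}(a)]
First we smooth $g$. Put
\[
G(n)=\min_{m\ge n}\bigl(g(m)+(m-n)/2\bigr).
\]
This function is computable, because only $m\le n+2g(n)$ matter. It satisfies $G(n)\le g(n)$ and $G(n+1)\ge G(n)-1/2$. Moreover,
\[
\sum_n2^{-G(n)}\le\sum_m2^{-g(m)}\sum_{j\ge0}2^{-j/2}<\infty .
\]
The numbers $\kappa_n=(n+G(n))/\lambda$ grow by at least $1/(2\lambda)$ at each step.

We apply Lemma~\ref{lem:tables} with $n_i=i$, $\epsilon_i=2^{-\lfloor G(i)\rfloor}$ and $k_i=\lceil\kappa_i\rceil$. Let us check its assumption. We have
\[
N_n\le1+2\sum_p\min\{1,2^{\lambda(\kappa_n-|p|)}\}.
\]
For each $p$,
\begin{align*}
\sum_n2^{-\kappa_n}\min\{1,2^{\lambda(\kappa_n-|p|)}\}
&=\sum_{n:\,\kappa_n\ge|p|}2^{-\kappa_n}+2^{-|p|}\sum_{n:\,\kappa_n<|p|}2^{-(\lambda-1)(|p|-\kappa_n)}\\
&=O(2^{-|p|}),
\end{align*}
since both sums are bounded by geometric series. Here we use $\lambda>1$. Kraft's inequality now gives $\sum_n2^{-\kappa_n}N_n<\infty$, and so
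\[
\sum_n2^{-\kappa_n}(N_1+\dots+N_n)=\sum_mN_m\sum_{n\ge m}2^{-\kappa_n}=O\Bigl(\sum_m2^{-\kappa_m}N_m\Bigr)<\infty .
\]

Take the tables $T_n$ given by the lemma. Let $\omega_n$ be the bit $b$ that minimizes $T_n(\omega_1\ldots\omega_{n-1}b)$, choosing $0$ in case of a tie. Then
\[
S(\omega_1\ldots\omega_n)\le T_n(\omega_1\ldots\omega_n)+\epsilon_n\le S(\omega_1\ldots\omega_{n-1})+\epsilon_n .
\]
As $\sum_n\epsilon_n<\infty$, Lemma~\ref{lem:imit} shows that $\omega$ imitates a fair coin. Its first $n$ bits are computable from $T_1,\ldots,T_n$, so their complexity is at most $\kappa_n+O(1)$. This implies \eqref{eq:compr}.
\end{proof}

We turn to the lower bound. If $B$ is accepted on $\omega$, then the measures concentrated on the extensions of a single prefix show that the numbers $2^{n-\lambda\KK(\omega_1\ldots\omega_n)}$ are bounded. We need their sum to be finite, although \eqref{eq:acc} restricts only one measure at a time. To collect the sum in a single measure, we let these measures play a lottery against each other, drawn by later bits of $\omega$.

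\begin{lemma}\label{lem:ample}
If $B$ is accepted on $\omega$, then $\sum_n2^{\,n-\lambda\KK(\omega_1\ldots\omega_n)}<\infty$.
\end{lemma}

\begin{proof}
Suppose that the series diverges. In this proof the outputs of $U$ are read as strings. Give each $p$ in the domain of $U$ the stake
\[
a_p=2^{|U(p)|-\lceil\lambda|p|\rceil}.
\]
For a string $z$, let $D(z)$ be the set of $p$ with $|p|\le|z|$ on which $U$ halts within $|z|$ steps and outputs a prefix of $z$. This finite set is computable from $z$. By our assumption, $\sum_{p\in D(z)}a_p\to\infty$ along the prefixes $z$ of $\omega$.

Fix $m\ge2$. Call $z$ \emph{critical} if $\sum_{p\in D(z)}a_p\ge2^m$ and no proper prefix of $z$ has this property. The critical strings form a decidable prefix-free set, and one of them is a prefix of $\omega$.

For a critical $z$, lay intervals of lengths $a_p2^{-m}$, $p\in D(z)$, end to end in lexicographic order, starting at $0$. They cover $[0,1)$ and have dyadic endpoints. Their intersections with $[0,1)$ therefore define a partition of the set of infinite sequences into finite unions of cylinders $I(z,p)$, some possibly empty, with
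\[
B(I(z,p))\le a_p2^{-m}.
\]

For $p$ in the domain of $U$, define a measure $Q_{p,m}$ by the following process. It prints $U(p)$ and then prints fair coin tosses. If at some moment its output is a critical string $z$ with $p\in D(z)$ and $I(z,p)\ne\varnothing$, it chooses the rest of the sequence uniformly in $I(z,p)$. This is a computable measure, and
\[
\KK(Q_{p,m})\le|p|+2\log m+O(1).
\]
Neither the time of the lottery nor the other participants have to be described, because the process computes them from its own output.

Write $\omega=z\omega'$ with $z$ critical, and take $p\in D(z)$ with $\omega'\in I(z,p)$. For all long prefixes $x$ of $\omega$,
\[
\frac{Q_{p,m}(x)}{B(x)}=\frac{2^{|U(p)|}}{B(I(z,p))}\ge2^{\lambda|p|+m}.
\]
Now \eqref{eq:acc} gives $\lambda|p|+m\le\lambda|p|+2\lambda\log m+O(1)$, where the constant does not depend on $p$ or $m$. For large $m$ this is a contradiction.
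\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}(b)]
Condition \eqref{eq:compr} says that $2^{-g(n)}=O(2^{\,n-\lambda\KK(\omega_1\ldots\omega_n)})$. If $B$ were accepted on $\omega$, Lemma~\ref{lem:ample} would give $\sum_n2^{-g(n)}<\infty$.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{th:rate} is sharp for $P=B$ and a sequence given by Theorem~\ref{th:exact}(a) with $g(n)=O(\log n)$. Indeed, this sequence has a prefix $y\in W_d$ of length $\lambda d/(\lambda-1)+O(\log d)$. The step $t\ge t_d(\omega)$ at which $y$ enters $W_d$ satisfies
\[
\KK(t)\le\KK(y)+O(\log d)\le d/(\lambda-1)+O(\log d).
\]
If $\Omega-\Omega_{t_d(\omega)}\le2^{-r}$, then the first $r$ bits of $\Omega$ are determined by $t$, $r$ and $O(1)$ more bits. Since $\Omega$ is random, $r\le d/(\lambda-1)+O(\log d)$.
\end{remark}

\section{Small prediction errors and randomness}\label{sec:pred}

Again let $f(k)=\lambda k$. We need a rough form of the error bound from \cite[Theorem~7]{mil}. We repeat its proof for finite strings and arbitrary $\lambda$.

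\begin{lemma}\label{lem:rough}
Let $e\ge1$, and let $R$ be a computable measure with $\KK(R)\le e$. If $\m(y)\le2^eR(y)$ for all prefixes $y$ of a string $x$, then $\Delta_x(H,R)\le2^{O(e)}$.
\end{lemma}

\begin{proof}
If $Q$ is a best explanation of a prefix $y$, then
\[
2^{-\lambda\KK(Q)}Q(y)\ge2^{-\lambda e}R(y)\ge2^{-(\lambda+1)e}\m(y).
\]
By \eqref{eq:dom} we get $\KK(Q)=O(e)$, so at most $2^{O(e)}$ explanations are used. Take one of them, $Q$, and the longest prefix $y$ for which it is used. Both $Q(y)$ and $R(y)$ are at least $2^{-O(e)}\m(y)$, while $(Q*R)(y)\le2^{O(e)}\m(y)$ by \eqref{eq:dom}. Hence $\Delta_y(Q,R)=O(e)$ by \eqref{eq:vovk}. The prediction made after $y$ itself adds at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
If $\omega$ is $P$-random, apply Lemma~\ref{lem:rough} to $R=P$ and all prefixes of $\omega$. For the other direction, assume that $\Delta_\omega(H,P)<\infty$ and that $\omega$ is not $P$-random. Let $\Phi$ be a machine that prints $\omega$ while reading a $B$-random sequence $X$ that does not compute $\mathbf 0'$. Write $\Phi_t(Y)$ for the string printed in $t$ steps on input $Y$. It depends only on the first $t$ bits of $Y$.

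\textbf{Part 1.} We find simple measures that fit prefixes of $\omega$ much better than $P$ does. Put $d(e)=2^{e^2}$. In the notation of Section~\ref{sec:halt}, let $s(e)$ be the least $s$ such that $\Phi_s(X)$ has a prefix in $W_{d(e),s}$. This function is total and computable from $X$. For $e\in\mathbf 0'$, let $\tau(e)$ be the step at which $e$ is enumerated into $\mathbf 0'$. We have $\tau(e)\ge s(e)$ for infinitely many $e\in\mathbf 0'$, since otherwise $X$ would compute $\mathbf 0'$.

For $e\in\mathbf 0'$, let $R_e$ be the distribution of the sequence $\Phi_{\tau(e)}(Y)000\ldots$ for uniformly distributed $Y$. This is a computable measure with $\KK(R_e)=O(\log e)$. Let $E_e$ be the set of $Y$ for which $\Phi_{\tau(e)}(Y)$ has a prefix $y$ with $\m(y)>2^eR_e(y)$. For $e\notin\mathbf 0'$, let $E_e$ be empty. These sets are effectively open uniformly in $e$. Summing over the minimal such $y$ gives $B(E_e)\le2^{-e}$. So the random sequence $X$ lies in only finitely many of them.

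Thus, for infinitely many $e$, the measure $R=R_e$ and some prefix $x\in W_{d(e)}$ of $\omega$ satisfy the assumptions of Lemma~\ref{lem:rough}. For these $R$ and $x$,
\begin{equation}\label{eq:gap}
\frac{R(x)}{P(x)}\ge2^{d(e)-e},\qquad \Delta_x(R,P)\le2\Delta_x(H,R)+2\Delta_\omega(H,P)\le2^{O(e)}.
\end{equation}

\textbf{Part 2.} We show that the two bounds in \eqref{eq:gap} are incompatible. Define a measure $R'$, which moves from $P$ further in the direction of $R$, by
\[
R'(b\cnd y)=\frac{R(b\cnd y)^2}{P(b\cnd y)\,Z_y},\qquad
Z_y=\sum_{b\in\{0,1\}}\frac{R(b\cnd y)^2}{P(b\cnd y)}=1+\frac{(R(0\cnd y)-P(0\cnd y))^2}{P(0\cnd y)P(1\cnd y)}.
\]
Let $\delta>0$ be a lower bound for the conditional probabilities of $P$. Multiplying over the bits of $x$, we get
\[
R'(x)\ge\frac{R(x)^2}{P(x)}\exp\bigl(-\Delta_x(R,P)/\delta^2\bigr).
\]
On the other hand, $\KK(R')=O(\log e)$, so \eqref{eq:dom} gives $R'(x)\le2^{O(\log e)}\m(x)\le2^{O(e)}R(x)$. Therefore
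\[
\log\frac{R(x)}{P(x)}\le O(e)+O(\Delta_x(R,P)).
\]
Together with \eqref{eq:gap}, this gives $2^{e^2}\le2^{O(e)}$ for infinitely many $e$, a contradiction.
\end{proof}

\begin{remark}
Neither assumption of Theorem~\ref{th:pred} can be dropped. For the assumption on $\omega$ this follows from Theorem~\ref{th:deg}. For the assumption on $P$, take $P(1\cnd x)=1/(|x|+2)$ and $\omega=000\ldots$. Theorem~\ref{th:mil}, applied to the measure concentrated on $\omega$, gives $\sum_nH(1\cnd0^n)^2<\infty$, so $\Delta_\omega(H,P)<\infty$. But $P(0^n)\to0$, so $\omega$ is not $P$-random.
\end{remark}

\section{Open questions}

Does Theorem~\ref{th:pred} hold for every sequence that does not compute $\mathbf 0'$? Our proof uses the random oracle to find a simple measure that fits a prefix of $\omega$, and we do not know how to avoid this.

For $f(k)=\lambda k$, acceptance does not depend on the optimal machine. Is the same true for the property of having finitely many best explanations? By Theorems~\ref{th:mil} and~\ref{th:halt}, a counterexample would have to compute $\mathbf 0'$. The lottery of Lemma~\ref{lem:ample} does not extend directly to arbitrary hypotheses, because its winner might be a program that is not total.

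\end{document}
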